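# Near-Logarithmic Hardness for a Two-Edge-Connected Design Problem That Is Easy on Backboned Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Krishnaswamy and Ravi approximate two-edge-connected network design problems by reducing general graphs to *backboned* graphs, at the loss of a factor $\widetilde O(\log n)$. Could some other reduction, perhaps not an embedding at all, lose much less?

Under standard complexity assumptions, we show that it could not. Given groups of edges, consider buying $k$ links from distinct groups, together with a disjoint backup network that connects the ends of each link. This problem has a 2-approximation on backboned graphs. On general graphs with unit costs, it has no $\log^{1-\varepsilon}n$-approximation unless NP has randomized quasi-polynomial-time algorithms. It has no $o(\log n/\log\log n)$-approximation unless NP has randomized subexponential-time algorithms. Without groups, the problem asks for a cheapest subgraph with $k$ independent cycles. This case has no constant approximation, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

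## 1 Introduction

Replacing a graph by a random tree is a standard first step in network design, but it destroys the cycles that a fault-tolerant network needs. Gupta, Krishnaswamy and Ravi [13, 14] avoid this by keeping the non-tree edges and raising the cost of each to at least the tree distance between its ends. The result is called a *backboned graph*. Their general reduction [14, Theorem 2.1] turns a $\beta$-approximation on backboned graphs into a $\beta\cdot\widetilde O(\log n)$-approximation on all graphs. Every guarantee for general graphs in [14] pays this factor.

*Is the factor necessary?* Random trees must stretch some graphs by $\Omega(\log n)$ [3], but this limits only one method. For the group Steiner tree problem, for instance, the loss due to the embedding has recently been removed [5]. To rule out every general reduction, one needs a problem that is easy on backboned graphs and almost logarithmically hard elsewhere. We give such a problem of the basic survivable kind: one buys a subgraph, pays once for each edge, and needs two edge-disjoint routes.

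In *group link protection* (GLP), each group of edges lists the candidate links for one service. We must choose working links for $k$ of the services. We must also buy a backup network that avoids all working links and connects the two ends of each. Every component of a minimal solution is two-edge-connected. In Section 2, we give a 2-approximation for GLP on backboned graphs, and hence an $\widetilde O(\log n)$-approximation in general.

Our main result, proved in Sections 3 and 4, is that this algorithm is nearly optimal. Even with unit costs, GLP has no constant approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It has no $\log^{1-\varepsilon}n$-approximation unless NP has randomized quasi-polynomial-time algorithms, and no $o(\log n/\log\log n)$-approximation unless NP has randomized subexponential-time algorithms. Here *subexponential* means time $2^{O(s^{\varepsilon})}$ on inputs of length $s$, for every fixed $\varepsilon>0$. Under the last assumption, the reduction of [14] is therefore optimal up to $\operatorname{poly}(\log\log n)$ factors.

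The proof converts a constant gap into a large one by placing a percolation threshold inside it. We take the $t$-th Cartesian power of a constraint system and sample a sparse random graph from it. A satisfying assignment selects a subgraph above the threshold, where each independent cycle costs $O(1)$ edges. If the system is far from satisfiable, even exponentially long lists of labels stay below the threshold. Each protected link then costs $\Omega(t)$ edges.

Finally, in Section 5 we drop the groups. What remains is to find a cheapest subgraph with $k$ independent cycles, an analogue of the $k$-2EC problem of [14] that counts cycles instead of vertices. It has no constant approximation if the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

GLP is introduced here, and we claim no new hardness for the four particular problems of [14]. Our results show that removing the logarithm for those problems must use more about them than the general reduction does.

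### 1.1 Related Work

**1.1.1 Tree embeddings.** The reduction of [14] uses the random spanning trees of Abraham, Bartal and Neiman [1]. A recent preprint of Hajiaghayi [16] gives expected stretch $O(\log n)$. With that bound, our upper and lower bounds for GLP differ by a factor $O(\log\log n)$.

**1.1.2 Hard problems that are easy on trees.** The closest earlier results concern routing costs. Uniform buy-at-bulk is trivial on trees, and Andrews [4] proved $\log^{1/4-\varepsilon}n$ hardness for it. Metric labeling has a constant approximation on hierarchically separated trees [17], and Chuzhoy and Naor [9] proved $\log^{1/2-\varepsilon}n$ hardness for it. Both results assume that NP has no (randomized) quasi-polynomial-time algorithms.

For each fixed number of labels, Manokaran et al. [19] obtained Unique Games hardness of metric labeling that is logarithmic in that number. This gives no rate of growth in the input size. In all these problems, the payment for an edge depends on its load. We know of no earlier near-logarithmic separation for a minimum-cost subgraph problem.

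**1.1.3 Subgraphs with a quota.** Lau et al. [18] and Chekuri and Korula [8] gave $O(\log n\log k)$-approximations for $k$-2EC. With unit costs, the optimum of the problem in Section 5 is the $k$-th generalized Hamming weight [24] of the cycle code of the graph.

**1.1.4 Techniques.** Our random graphs are inhomogeneous random graphs, whose percolation threshold is given by an operator norm [7]. Section 3 is a weighted form of the classical first-moment proof that small subgraphs of sparse random graphs are nearly forests. Random sparsification appears in hardness proofs in [4, 10, 15]. Lemma 4.1 applies the fortification idea of Moshkovitz [20], in the spectral form of [6]. The operator view of constraint systems follows Dinur and Steurer [11].

## 2 Backboned Graphs and Link Protection

### 2.1 Definitions

**DEFINITION 2.1.** ([13]) *A graph with edge costs $c\ge0$ and a spanning tree $T$ is* backboned *if every non-tree edge costs at least as much as the path in $T$ between its ends.*

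For a non-tree edge $f$, let $O_f$ be the cycle that it closes with $T$. Then $c(O_f)\le2c(f)$.

**THEOREM 2.1.** ([14, Theorem 2.1]) *Consider a network design problem whose feasible solutions do not depend on the edge costs, and whose objective is a nonnegative linear function of those costs. A $\beta$-approximation on backboned graphs yields an expected ratio of $\beta\cdot\widetilde O(\log n)$ on all connected $n$-vertex graphs.*

**DEFINITION 2.2.** *A set $X\subseteq E(H)$ is* protected *in $H$ if the ends of every edge of $X$ are connected in $H-X$. An instance of* GLP *consists of a graph $G=(V,E)$, costs $c\ge0$, disjoint groups $g_1,\dots,g_q\subseteq E$, and an integer $k$. The goal is a minimum-cost subgraph in which some set of $k$ edges from distinct groups is protected.*

Bridges are never useful, so joining the components of $G$ by bridges does not change the optimum.

The *cycle space* of $H$ is the $\mathbb F_2$-space of edge sets in which all degrees are even. Its dimension is the *cycle rank* $\operatorname{rk}(H)$, which equals $|E(H)|-|V(H)|$ plus the number of components.

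**OBSERVATION 2.1.** *A set $X$ is protected in $H$ if and only if restriction to $X$ maps the cycle space of $H$ onto $\mathbb F_2^X$. The largest protected set has size $\operatorname{rk}(H)$.*

**OBSERVATION 2.2.** *Any instance can be converted to one with $k=q$ and the same optimum, by adding $O(q^2)$ vertices and edges of cost zero.*

For the first observation, an even edge set meeting $X$ exactly in $e$ contains a cycle through $e$, and hence a backup path. Conversely, a backup path gives such an edge set. The complement of a spanning forest attains the size bound.

For the second, add $q-k$ disjoint zero-cost cycles, each having one edge in every group. Each new cycle can serve any one group, and cannot serve two.

### 2.2 A 2-Approximation on Backboned Graphs

Let $X$ be a set of $k$ edges from distinct groups, and let $F$ be a set of $k$ non-tree edges. Call $(X,F)$ a *matched pair* if the matrix $(\mathbf 1[e\in O_f])_{e\in X,f\in F}$ is nonsingular over $\mathbb F_2$.

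**LEMMA 2.1.** *Every matched pair gives a solution of cost at most $2c(F)$. Some matched pair has $c(F)\le\mathsf{Opt}$.*

*Proof.* By Observation 2.1, $X$ is protected in $\bigcup_{f\in F}O_f$, which costs at most $2c(F)$.

Now let $H$ be an optimal solution, with protected set $X$. Every element of the cycle space of $H$ is the sum of the cycles $O_f$ over its non-tree edges $f$. So the restrictions to $X$ of the cycles $O_f$, for $f\in E(H)\setminus E(T)$, span $\mathbb F_2^X$. Let $F$ index a basis among them. Then $(X,F)$ is matched and $F\subseteq E(H)$. ∎

**LEMMA 2.2.** *A matched pair minimizing $c(F)$ can be found in polynomial time.*

*Proof.* Take as ground set the disjoint union of $E$ and a second copy of $E\setminus E(T)$. We define two matroids on it.

The first is linear over $\mathbb F_2^E$. An element $e$ of the first part is its unit vector, and an element $f$ of the second part is the incidence vector of $O_f$.

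The bases of the second are the sets $(E\setminus X)\sqcup F$, where $X$ consists of $k$ edges from distinct groups and $|F|=k$. This is the direct sum of the dual of a truncated partition matroid and a uniform matroid.

Such a set is a basis of the first matroid exactly when $(X,F)$ is matched. Give the first part weight zero and the second part weights $c$, and apply weighted matroid intersection [23, Chapter 41]. ∎

Together with Theorem 2.1, these lemmas give the following.

**THEOREM 2.2.** *GLP has a deterministic 2-approximation on backboned graphs, and a randomized $\widetilde O(\log n)$-approximation on general graphs.*

## 3 Cycles in Sparse Random Graphs

In this section we show that, below the percolation threshold, independent cycles are expensive. From here on, $e$ denotes the base of the natural logarithm.

Let $\Omega$ be a finite set of *types*, partitioned into *blocks*. Let $W$ be a symmetric nonnegative matrix on $\Omega$. Suppose that, for some $D\ge1$ and some symmetric stochastic matrix $B$ on the blocks,

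$$\sum_{v\in x'}W_{uv}\le D\,B_{xx'}\qquad\text{for all blocks }x,x'\text{ and all }u\in x.\tag{3.1}$$

In particular, every row of $W$ sums to at most $D$.

For an integer $M\ge D$, the random graph $G(W,M)$ has vertex set $\Omega\times[M]$. Two distinct vertices of types $u$ and $v$ are adjacent with probability $W_{uv}/M$, independently of all other pairs. Call $U\subseteq\Omega$ *subcritical* if the principal submatrix $W[U]$ has operator norm at most $1/8$. Subsets of subcritical sets are subcritical.

A *core* is a subgraph of minimum degree at least two. A core has at least as many edges as vertices. The largest core of a graph contains all its cycles, and so has the same cycle rank.

The *profile* of a core $J$ is the vector $(\nu_u)_{u\in\Omega}$, where $\nu_u$ counts its vertices of type $u$. For a block $x$, write $\nu(x)=\sum_{u\in x}\nu_u$. For a vertex $p$ of $J$ of type $u$, put $\theta_p=\nu_u/M$ and $h_p=\ln(1/\theta_p)$, and let $x_p$ be its block.

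Fix an integer $\ell\ge1$, and define

$$L=\ln(2e^2D),\qquad m_0=\lceil|\Omega|\log_2(M+1)\rceil+10,\qquad c_0=100\,\ell\,|\Omega|D^\ell .$$

### 3.1 A Counting Lemma

**LEMMA 3.1. (COUNTING LEMMA)** *For each profile, fix a symmetric positive function $\rho$ on pairs of types in its support. Let $R=\sum_{u,v}W_{uv}\,\rho(u,v)\sqrt{\nu_u\nu_v}$, summed over ordered pairs in the support. With probability at least $1-2^{-9}$, every core $J$ of $G(W,M)$ with $m\ge m_0$ edges satisfies*

$$\prod_{p\in V(J)}\theta_p^{\,1-\deg_J(p)/2}\prod_{pp'\in E(J)}\rho(p,p')\ \le\ \Big(\frac{e^2R}{m}\Big)^m.\tag{3.2}$$

*Here $\rho$ and $R$ are those of the profile of $J$, and $\rho(p,p')$ is evaluated at the types of $p$ and $p'$.*

*Proof.* Fix a profile and an integer $m\ge\sum_u\nu_u$. Put $w(p,p')=\rho(p,p')/\sqrt{\theta_p\theta_{p'}}$. The left side of (3.2) equals $\prod_p\theta_p\prod_{pp'}w(p,p')$. Let $Y$ be the sum of this quantity over all cores of $G(W,M)$ with the given profile and $m$ edges.

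There are $\prod_u\binom M{\nu_u}$ choices of the vertex set, and

$$\prod_u\binom M{\nu_u}\Big(\frac{\nu_u}M\Big)^{\nu_u}\le e^{\sum_u\nu_u}\le e^m.$$

For a fixed vertex set, the sum over unordered pairs of $w$ times the edge probability is at most

$$\frac12\sum_{u,v}\nu_u\nu_v\cdot\frac{M\rho(u,v)}{\sqrt{\nu_u\nu_v}}\cdot\frac{W_{uv}}M=\frac R2 .$$

By independence, the sets of $m$ edges therefore contribute at most $(R/2)^m/m!$ in expectation. Since $m!\ge(m/e)^m$, we get $\mathbb E[Y]\le(e^2R/(2m))^m$.

By Markov's inequality, (3.2) fails for this profile and this $m$ with probability at most $2^{-m}$. Summing over all $m\ge m_0$ and all $(M+1)^{|\Omega|}$ profiles proves the lemma. ∎

**LEMMA 3.2.** *With probability at least $0.98$, the graph $G(W,M)$ has at most $c_0$ cycles of length at most $\ell$, and every core $J$ with $m\ge m_0$ edges has the following properties.*

(a) *The set of types occurring in $J$ is not subcritical.*

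(b) $\sum_{pp'\in E(J)}\max(h_p,h_{p'})-\sum_{p\in V(J)}h_p\le Lm$.

(c) $\sum_{pp'\in E(J)}|\ln\nu(x_p)-\ln\nu(x_{p'})|\le2Lm$.

*Proof.* The expected number of cycles of length $j$ is at most $\operatorname{tr}(W^j)\le|\Omega|D^j$. So the bound on short cycles fails with probability at most $0.01$.

We now apply Lemma 3.1 three times. Note that the first product in (3.2) is at least 1, since $\theta_p\le1$ and all degrees are at least two.

For (a), take $\rho=1$. If the support is subcritical, then $R\le\frac18\sum_u\nu_u\le m/8$. As $e^2<8$, this contradicts (3.2).

For (b), take $\rho(u,v)=\sqrt{\max(\nu_u,\nu_v)/\min(\nu_u,\nu_v)}$. Then $R\le\sum_{u,v}W_{uv}(\nu_u+\nu_v)\le2Dm$. The logarithm of the left side of (3.2) is

$$\sum_{pp'}\frac{h_p+h_{p'}+|h_p-h_{p'}|}2-\sum_ph_p,$$

which is the left side of (b).

For (c), take $\rho(u,v)=\sqrt{\max(\nu(x),\nu(x'))/\min(\nu(x),\nu(x'))}$ for $u\in x$ and $v\in x'$. By Cauchy–Schwarz and (3.1),

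$$\sum_{u\in x,\,v\in x'}W_{uv}\sqrt{\nu_u\nu_v}\le D\,B_{xx'}\sqrt{\nu(x)\nu(x')}.$$

Hence $R\le D\sum_{x,x'}B_{xx'}(\nu(x)+\nu(x'))\le2Dm$. Drop the first product in (3.2) and take logarithms. ∎

We call an outcome of $G(W,M)$ *good* if the conclusions of Lemma 3.2 hold.

### 3.2 A Bound on the Cycle Rank

For a subgraph $H$ and $y>0$, call a type *$y$-heavy* if $H$ has at least $e^{-y}M$ vertices of that type. The next lemma restricts only the heavy types. The remaining types may contain most of $H$.

**LEMMA 3.3. (NEAR-FOREST LEMMA)** *Let $H$ be a subgraph of a good graph, and suppose that its set of $y$-heavy types is subcritical. Then*

$$\operatorname{rk}(H)\le\Big(\frac Ly+\frac1\ell\Big)|E(H)|+m_0+c_0 .$$

*Proof.* Let $J$ be the largest core of $H$, and let $m=|E(J)|$. If $m<m_0$ there is nothing to prove, so assume $m\ge m_0$.

Write $\operatorname{ex}(J')=|E(J')|-|V(J')|$. Let $J_z$ be the subgraph of $J$ induced by the vertices with $h_p\le z$. Counting the edges and vertices outside $J_z$ for each $z$, we can rewrite Lemma 3.2(b) as

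$$\int_0^\infty\big(\operatorname{ex}(J)-\operatorname{ex}(J_z)\big)\,dz\le Lm.$$

The integrand is nonnegative, because any $j$ vertices of a core meet at least $j$ edges.

For $z\le y$, all types in $J_z$ are $y$-heavy in $H$. By Lemma 3.2(a), the largest core of $J_z$ then has fewer than $m_0$ edges, and so $\operatorname{ex}(J_z)\le\operatorname{rk}(J_z)\le m_0$. It follows that $\operatorname{ex}(J)\le Lm/y+m_0$.

Finally, every component of $J$ contains a cycle. At most $m/\ell$ components have more than $\ell$ edges, and at most $c_0$ have at most $\ell$ edges. Adding the number of components to $\operatorname{ex}(J)$ gives $\operatorname{rk}(J)=\operatorname{rk}(H)$. ∎

## 4 Group Link Protection on General Graphs

We first give an overview of the reduction.

- We start from a constraint system in which an assignment selects a matrix. A satisfying assignment selects a matrix of norm 1. In an unsatisfiable instance, every assignment selects a matrix of small norm.
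- We take a Cartesian power. The row sums stay bounded, but in the unsatisfiable case even $e^{\Omega(t)}$ labels per block remain subcritical.
- We sample a random graph from this power. The groups prevent a solution from concentrating on a few blocks, and the Near-Forest Lemma applies to the rest.

### 4.1 The Construction

For a matrix $A$ on $[N]\times\Sigma$ and an assignment $\sigma:[N]\to\Sigma$, let $A_\sigma$ be the principal submatrix on the pairs $(v,\sigma(v))$. Put $\varepsilon_0=1/128$. The following consequence of the PCP theorem is proved in Appendix A.

**LEMMA 4.1.** *There are a fixed alphabet $\Sigma$ and a polynomial-time reduction that maps a formula to a symmetric stochastic matrix $P$ on $[N]$ and a symmetric matrix $A$ on $[N]\times\Sigma$. They satisfy $0\le A_{(v,a),(w,b)}\le P_{vw}$, and:*

(i) *if the formula is satisfiable, then $A_\sigma=P$ for some $\sigma$;*

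(ii) *otherwise, $\|A_\sigma\|\le\varepsilon_0$ for every $\sigma$.*

Fix an integer $t\ge1$. The types are the pairs $(x,a)\in[N]^t\times\Sigma^t$, and the types with the same $x$ form a block. Let $A^{(i)}$ act as $A$ on the coordinate $(x_i,a_i)$ and as the identity on the other coordinates. Define $P^{(i)}$ on $[N]^t$ in the same way. Set

$$W=\frac8t\sum_{i=1}^tA^{(i)},\qquad B=\frac1t\sum_{i=1}^tP^{(i)},\qquad D=8|\Sigma| .$$

Then (3.1) holds, and $D$ and $L$ are absolute constants. Take $\ell=t$ and $M=10^6\,tD^{2t}$.

The instance is the graph $G=G(W,M)$ with unit costs. We say that the vertex $((x,a),j)$ lies in the *slot* $(x,j)$. There are $q=N^tM$ slots, and one group for each. Every edge is placed in the group of the slot of one of its ends, chosen arbitrarily. Finally, let $k=q/1000$.

The graph has $n=N^t\,2^{\Theta(t)}$ vertices. Since $|\Omega|\le N^tD^t$ and $\log_2(M+1)+11\le400\,tD^t$, we have

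$$m_0+c_0\le500\,tD^{2t}N^t=k/2.\tag{4.1}$$

### 4.2 Analysis of the Reduction

**LEMMA 4.2. (COMPLETENESS)** *If the formula is satisfiable, then $\mathsf{Opt}\le5q$ with probability at least $0.9$.*

*Proof.* Let $A_\sigma=P$. Let $H$ be induced by the vertices $((x,a),j)$ with $a_i=\sigma(x_i)$ for all $i$. It has exactly one vertex in each slot. Its vertices in blocks $x$ and $x'$ are adjacent with probability $8B_{xx'}/M$.

Each degree in $H$ is a sum of independent indicators with mean between 7 and 8. By Chebyshev's inequality, $2q\le|E(H)|\le5q$ except with probability at most $4/q$. Each squared degree has mean at most 72, so $\sum_p\deg_H(p)^2\le1000q$ except with probability at most $0.072$.

Suppose both events hold. At least $q$ edges lie outside a spanning forest of $H$, and they form a protected set. A group contains no more edges of $H$ than the degree of the vertex of $H$ in its slot. If the protected set meets $j$ groups, Cauchy–Schwarz therefore gives $q\le\sqrt{1000qj}$. Hence $j\ge k$, and we keep one edge from each of $k$ groups. ∎

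Let $\gamma=(\varepsilon_0/(2|\Sigma|))^2$, which is an absolute constant.

**LEMMA 4.3. (LONG LISTS ARE SUBCRITICAL)** *If the formula is unsatisfiable, then every set $U$ with at most $e^{\gamma t}$ types in each block is subcritical.*

*Proof.* As $W$ is symmetric and nonnegative, it suffices to show $\langle f,Wf\rangle\le1/8$ for every nonnegative unit vector $f$ supported on $U$.

Draw $(x,a)$ with probability $f(x,a)^2$. Let $\mathcal H$ denote entropy in nats, and put $\mathcal H_i=\mathcal H(a_i\mid x,a_{-i})$. By the chain rule, and because conditioning does not increase entropy,

$$\sum_i\mathcal H_i\le\mathcal H(a\mid x)\le\gamma t .$$

Fix $i$. For each value $\zeta$ of $(x_{-i},a_{-i})$, the restriction $f_\zeta$ is a vector on $[N]\times\Sigma$. For each $v\in[N]$, keep one largest entry $f_\zeta(v,\cdot)$ and set the others to zero. Call the result $g_\zeta$, and let $r_\zeta=f_\zeta-g_\zeta$.

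A distribution with largest probability $\pi$ has entropy at least $-\ln\pi\ge1-\pi$. Therefore $\sum_\zeta\|r_\zeta\|^2\le\mathcal H_i$.

The vector $g_\zeta$ is supported on a single assignment. Also $\|A\|\le|\Sigma|$, by the bound on row sums. Lemma 4.1(ii) now gives

$$\langle f_\zeta,Af_\zeta\rangle=\langle g_\zeta,Ag_\zeta\rangle+\langle g_\zeta,Ar_\zeta\rangle+\langle r_\zeta,Af_\zeta\rangle\le\varepsilon_0\|f_\zeta\|^2+2|\Sigma|\,\|f_\zeta\|\,\|r_\zeta\| .$$

Summing over $\zeta$ and using Cauchy–Schwarz, we get $\langle f,A^{(i)}f\rangle\le\varepsilon_0+2|\Sigma|\sqrt{\mathcal H_i}$. Averaging over $i$ yields

$$\langle f,Wf\rangle\le8\big(\varepsilon_0+2|\Sigma|\sqrt\gamma\big)=16\varepsilon_0=1/8.\qquad∎$$

**LEMMA 4.4. (SOUNDNESS)** *If the formula is unsatisfiable and $G$ is good, then every solution has $\Omega(tq)$ edges.*

*Proof.* Take a solution with protected set $X$, and let $J$ be its largest core. Since $J$ contains every cycle of the solution, $X$ is protected in $J$. In particular, $m=|E(J)|\ge k\ge m_0$. Put $y=\gamma t/3$.

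We first cut off the blocks on which $J$ concentrates. Given $z\in[y,2y]$, call a block $x$ *overloaded* if $\nu(x)>e^zM$. Let $C$ be the set of edges of $J$ with exactly one end in an overloaded block. An edge $pp'$ belongs to $C$ for a set of values $z$ of measure at most $|\ln\nu(x_p)-\ln\nu(x_{p'})|$. By Lemma 3.2(c), we can fix $z$ so that

$$|C|\le2Lm/y .$$

There are at most $me^{-y}/M$ overloaded blocks, and they contain at most $me^{-y}$ slots. The edges of $X$ lie in distinct groups. So at most $me^{-y}\le m/y$ of them have both ends in overloaded blocks. Let $X'$ be the rest of $X$.

Let $H$ be the subgraph of $J$ induced by the blocks that are not overloaded. Each of these blocks has at most $e^{z+y}\le e^{\gamma t}$ types that are $y$-heavy in $H$. Lemmas 4.3 and 3.3, together with (4.1), give

$$\operatorname{rk}(H)\le\Big(\frac Ly+\frac1t\Big)m+\frac k2 .$$

Now restrict the cycle space of $J$ to $E(H)\cup C$. An even edge set that avoids $C$ restricts to an even edge set of $H$. So the image has dimension at most $\operatorname{rk}(H)+|C|$. Since $X'\subseteq E(H)\cup C$ is protected, Observation 2.1 shows that $|X'|\le\operatorname{rk}(H)+|C|$. Altogether,

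$$k\le\Big(\frac{3L+1}y+\frac1t\Big)m+\frac k2 .$$

As $L$ and $\gamma$ are absolute constants, $m=\Omega(tk)=\Omega(tq)$. ∎

By Lemmas 3.2, 4.2 and 4.4, an algorithm with ratio below $\kappa t$ on these instances decides satisfiability with bounded error, where $\kappa>0$ is an absolute constant. This includes randomized algorithms with an expected ratio, by Markov's inequality. It remains to choose $t$.

**THEOREM 4.1. (MAIN THEOREM)** *Even with unit costs, no randomized polynomial-time algorithm approximates GLP within*

(i) *a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

(ii) *$\log^{1-\varepsilon}n$ for a fixed $\varepsilon>0$, unless NP has randomized quasi-polynomial-time algorithms;*

(iii) *$o(\log n/\log\log n)$, unless NP has randomized subexponential-time algorithms.*

*The same bounds hold when all groups must be served and the costs lie in $\{0,1\}$. Under the respective assumptions, the factor $\widetilde O(\log n)$ in Theorem 2.1 cannot be replaced by any of these factors.*

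*Proof.* We have $\log n=\Theta(t\log N)$, and $N$ is polynomial in the length of the formula. The reduction and the algorithm together take time $N^{O(t)}$.

For (i), take $t$ to be a large constant.

For (ii), assume $\varepsilon<1$ and take $t=\lceil(\log N)^{1/\varepsilon}\rceil$. The time is quasi-polynomial, and $\log^{1-\varepsilon}n=O(t^{1-\varepsilon^2})=o(t)$.

For (iii), take $t=\lceil N^\varepsilon\rceil$ for an arbitrarily small fixed $\varepsilon>0$. Then $\log n/\log\log n=O(t/\varepsilon)$, so the ratio is $o(t)$. The time is $2^{O(N^\varepsilon\log N)}$.

Observation 2.2 gives the case $k=q$, and changes $\log n$ by only a constant factor. The last assertion follows from the 2-approximation in Theorem 2.2. ∎

## 5 The Problem Without Groups

Suppose that every edge is a group by itself. By Observation 2.1, GLP then asks for a cheapest subgraph of cycle rank at least $k$. Theorem 2.2 still applies. The reduction of Section 4 does not, because a solution may now concentrate on a few blocks. We use an expansion assumption to prevent this.

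For the normalized adjacency matrix $P$ of a regular graph on $N$ vertices, write $P(S,S')=\sum_{u\in S,v\in S'}P_{uv}$. The *Small-Set Expansion Hypothesis* [21] states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish.

- **Yes:** some set $S$ of size $\delta N$ has $P(S,S)\ge(1-\eta)\delta N$.
- **No:** every set $S$ of size $\delta N$ has $P(S,S)\le\eta\delta N$.

We use singleton blocks, with $W=8P$, $B=P$ and $D=8$. Fix $\alpha\ge1$, and choose

$$y=\ell=\lceil8\alpha(L+1)\rceil,\qquad K=3\alpha e^y+1,\qquad\eta=\frac1{4096K^2}.$$

Let $\delta$ be given by the hypothesis. The instance is $G(W,M)$ with unit costs, where $M=N$ and $k=\delta NM$. We may assume that $N$ is large. Then $m_0+c_0=O(N\log N)=o(k)$.

**LEMMA 5.1.** *In the Yes case, $\mathsf{Opt}\le5k$ with probability $1-o(1)$.*

*Proof.* The set $S\times[M]$ has $k$ vertices, and the expected number of edges it induces is between $3k$ and $4k$. By Chebyshev's inequality, it induces between $2k$ and $5k$ edges with probability $1-o(1)$. Its cycle rank is then at least $k$. ∎

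**LEMMA 5.2.** *In the No case, $\mathsf{Opt}>\alpha k$ with probability at least $0.9$.*

*Proof.* By Lemma 3.2 and the Chernoff bound, we may assume that the graph is good and that the vertices of each type meet at most $16M$ edges. Let $H$ be a core with at most $\alpha k$ edges. We show that $\operatorname{rk}(H)<k$.

The set $U$ of $y$-heavy types has size at most $\alpha e^y\delta N$. Split it into at most $K$ parts, each of size at most $\delta N/2$. Any two parts lie in a common set of size $\delta N$, so $P(U,U)\le K^2\eta\delta N$.

Let $U'$ consist of the types $u\in U$ with $\sum_{v\in U}W_{uv}>1/8$. Then $|U'|\le64P(U,U)\le\delta N/64$. Deleting the vertices with types in $U'$ removes at most $k/4$ edges, and so lowers the cycle rank by at most $k/4$.

The $y$-heavy types of the remaining graph form the set $U\setminus U'$. This set is subcritical, because the row sums of its submatrix are at most $1/8$. Lemma 3.3 gives

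$$\operatorname{rk}(H)\le\frac k4+\frac{L+1}y\,\alpha k+o(k)<k.\qquad∎$$

Since $\alpha$ was arbitrary, we obtain the following theorem.

**THEOREM 5.1.** *Finding a cheapest subgraph of cycle rank at least $k$ has a 2-approximation on backboned graphs. If the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it has no polynomial-time constant approximation on general graphs, even with unit costs.*

## A Proofs from Section 4

**Proof of Lemma 4.1.** We use the following form of the PCP and parallel repetition theorems [12, 22]. For every $\lambda>0$, there are an alphabet $\Sigma_0$ and a polynomial-time reduction from SAT to binary constraint systems over $\Sigma_0$ on biregular bipartite graphs. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment satisfies at most a $\lambda$ fraction of the constraints. We take $\lambda=\varepsilon_0/4$.

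First make the graph regular. Replace each vertex by as many copies as its degree, and repeat each constraint between all copies of its ends. The optimum fraction is unchanged, as one sees by choosing a random copy of each vertex. Let $[N]$ be the new vertex set, and let $\Gamma$ be the normalized adjacency matrix.

Next take a $d$-regular expander on $[N]$, with $d$ constant, whose normalized adjacency matrix $Q$ has all nontrivial eigenvalues at most $\lambda$ in absolute value. Such graphs can be constructed in polynomial time for all large $N$ [2].

Let $\Sigma=\Sigma_0^d$. A label $a$ at $v$ proposes a value $a(u)$ for each expander neighbor $u$ of $v$. Define $P=Q\Gamma Q$ and

$$A_{(v,a),(w,b)}=\sum_{u,u'}Q_{vu}\Gamma_{uu'}Q_{u'w}\,\mathbf 1\big[(a(u),b(u'))\text{ satisfies the constraint on }uu'\big],$$

where the sum runs over the terms of nonzero weight. Both matrices are symmetric, $P$ is stochastic, and $0\le A_{(v,a),(w,b)}\le P_{vw}$. If every vertex proposes the values of one satisfying assignment, then $A_\sigma=P$. This proves (i).

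For (ii), fix $\sigma$, and use the uniform probability measure on $[N]$ for inner products and norms. Let $f\ge0$ be a unit vector, and put $F=Qf$.

Define a random assignment to the original system. Each $u$ independently picks an expander neighbor $v$ with probability proportional to $f(v)$, and takes the value that $\sigma(v)$ proposes for it. If $F(u)=0$, it takes any value. Let $\pi(u,u')$ be the probability that the constraint on $uu'$ is satisfied. For a uniformly random oriented edge $(u,u')$ of the constraint graph,

$$\langle f,A_\sigma f\rangle=\mathbb E\big[F(u)F(u')\pi(u,u')\big],\qquad\mathbb E[\pi(u,u')]\le\lambda .$$

Write $F=\mu+F'$, where $\mu=\mathbb E[f]\le1$ and $\|F'\|\le\lambda$. Both ends of the random edge are uniform, and $0\le\pi\le1$. Cauchy–Schwarz therefore gives

$$\langle f,A_\sigma f\rangle\le\mu^2\lambda+2\mu\|F'\|+\|F'\|^2\le4\lambda=\varepsilon_0 .$$

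The norm of a symmetric nonnegative matrix is attained by its quadratic form at a nonnegative unit vector. Hence $\|A_\sigma\|\le\varepsilon_0$. ∎
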